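# Tight Bounds for Stochastic Coverage with On-Demand Requests and Bounded Click Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the guarantees of Wang et al. (NeurIPS 2025) for topic coverage with on-demand requests can be improved. In their problem, news items arrive in a stream, each user visit is answered with up to $k$ items, and the goal is to maximize the expected number of topics in clicked items. Their best competitive ratio is $1/2$, attained by a greedy algorithm that stores the stream.

We show that the limit depends on the largest click probability $p$. For algorithms that know $p$, can read topic sets and have unrestricted memory, we determine the optimal deterministic ratio $\rho_1(p)$ and the optimal randomized ratio $\rho(p)$, for every $p$ and $k$. Both equal $1/2$ at $p=1$ and exceed $1/2$ for every $p<1$, while the worst case of the greedy algorithm stays at $1/2$. We prove $3/(5+p)\le\rho(p)\le\min\{1/(1+p),0.689\}$, and that randomization strictly helps at $p=1/2$.

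For a single visit, $\rho(p)$ is also the threshold for small memory. For fixed $\varepsilon$, the ratio $\rho(p)-\varepsilon$ needs only $O(k\log(2k))$ stored items, whereas $\rho(p)+\varepsilon$ needs $\Omega(N/k)$ bits on streams of length $N$ when $k$ and $N/k$ are large. The optimal ratio for small memory and many visits remains open.

## 1 Introduction

The ratio $1/2$ is a familiar barrier in submodular maximization. It limits polynomial-time online allocation unless $\mathrm{NP}=\mathrm{RP}$ [11], and it limits single-pass selection under a cardinality constraint [7]. Both barriers hold for coverage functions.

The ratio appears again in the news-recommendation problem *S3MOR* of Wang, Tu, Oettershagen and Gionis [14]. Their algorithm LMGreedy stores the stream and is $1/2$-competitive, which they state is best possible. Their small-memory algorithms, Storm and Storm++, guarantee at most $1/4$.

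These guarantees make no use of the click probabilities, and the hard example in [14] has items that are clicked with certainty. In the experiments of that paper, however, all probabilities are at most $0.2$ or at most $0.5$, depending on the dataset. Small probabilities change the problem, because the offline optimum must then show a topic many times to secure it. We determine exactly how much an algorithm can gain from this.

An algorithm is *$c$-competitive* if its expected value is at least $c\cdot\mathrm{OPT}$ on every stream fixed in advance. The *optimal ratio* of a class of algorithms is the supremum of such $c$.

**Table 1.** Ratios when all click probabilities are at most a known $p$. Our lower bounds hold for unrestricted computation.

| Setting | Earlier guarantee | Optimal ratio |
|---|---|---|
| Deterministic, unrestricted memory | $1/2$ [14] | $\rho_1(p)$ |
| Randomized, unrestricted memory | $1/2$ [14] | $\rho(p)$ |
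| One visit, large $k$, small memory | $1/2-\varepsilon$ [2] | $\rho(p)$ |
| Many visits, small memory | $1/(8\delta)$, $\delta\in\mathbb N$ [14] | open, at most $\rho(p)$ |

**Our contributions.** We reduce the problem to an extremal question about a single topic. Its feasible solutions give hard instances, and its value function gives the matching algorithms.

- With unrestricted memory, the optimal deterministic and randomized ratios are $\rho_1(p)$ and $\rho(p)=\lim_m\rho_m(p)$, where $\rho_m$ is defined in (1). The lower bounds hold for every $k$, even if the number of visits is announced (Section 3).
- For one visit and large $k$, the optimal ratio with small memory is again $\rho(p)$. The lower bound holds even if all topic sets are kept free of charge in shared storage, as in [14] (Section 4).
- Both ratios exceed $1/2$ whenever $p<1$, but no bound on the probabilities lets any algorithm reach $0.689$ (Section 5).
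- LMGreedy does not benefit from small probabilities. For $k=1$ its ratio is exactly $1/2$ for every $p<1$ (Section 2).

The case $p=1$ also repairs the tightness claim of [14]. In the two-visit example given there, the item skipped at the first visit can still be shown at the second, which covers all topics. Our instances account for the continued availability of old items.

**Notation and background.** We write $[n]=\{1,\dots,n\}$, $|x|=\sum_i x_i$ and $0^0=1$. All proofs are in the appendix.

### Related work

The guarantee of LMGreedy goes back to Fisher, Nemhauser and Wolsey [9]. Running a search on a modified objective is a known way to improve such guarantees; see Filmus and Ward [8] for coverage.

The closest online results are of two kinds. Devanur and Jain [5] find the optimal ratio for fractional allocation with concave returns, and Eghbali and Fazel [6] obtain it by optimally smoothing a separable objective. That fractional setting corresponds to $p\to0$. Konda, Chandan, Grimsman and Marden [12] give a linear program for the best utility rule in a one-round best-response process. When $m=1$ and all probabilities are equal, our condition (2) specializes to their constraints. Their optimality statement is over utility rules. We treat unequal probabilities and randomization, and prove optimality among all algorithms, in a model where items never expire.

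Our online instances follow the triangular pattern of Karp, Vazirani and Vazirani [10]. For one visit, we build on the threshold technique of Badanidiyuru et al. [2] and on the lower bound of Feldman, Norouzi-Fard, Svensson and Zenklusen [7]. From the latter we borrow two ideas: hiding the optimal items among look-alikes, and tuning the instance so that an even spread over the stages is best for the algorithm. We round by the pipage method [1].

Barman, Fawzi and Fermé [3] give tight offline guarantees for concave coverage. Online matching with stochastic rewards [13] differs from our problem in that outcomes are observed.

## 2 On-demand coverage with bounded click probabilities

**Problem setting.** There are $d$ topics. Item $i\in[N]$ is a set $V_i$ of topics with a click probability $p_i$. After any arrival the user may visit. The algorithm must then irrevocably show at most $k$ distinct items that have already arrived. An item may be shown again at a later visit. Clicks on different presentations are independent and are not observed.

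As in [14], the topic sets of arrived items lie in shared storage and do not count toward memory. The probability $p_i$ is seen on arrival, and keeping it does count. Our algorithms read the topic sets and do not rely on a value oracle alone. In hard instances, items of probability zero carry the visits.

**Objective function.** For a multiset $S$ of presentations, the expected number of covered topics is
$$f(S)=\sum_u\Big(1-\prod_{i\in S:\,u\in V_i}(1-p_i)\Big).$$

**Problem 2.1.** Given $k$ and $p\in(0,1]$, maximize $f$ on *$p$-bounded* streams, those with $p_i\le p$ for all $i$. The stream length, the number of topics and the number $T$ of visits are unrestricted.

LMGreedy repeatedly picks the item of largest marginal value. It gains nothing from the bound $p$.

**Proposition 2.2.** *For $k=1$ and every $p\in(0,1)$, the competitive ratio of LMGreedy on $p$-bounded streams is exactly $1/2$.*

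**Reduction to a single topic.** Fix an integer $m\ge1$, and put $r=1-p/m$ and $\varphi_n=1-(1-p)^n$. A *schedule* is a finite, possibly empty, sequence $\nu=(n_0,\dots,n_{\ell-1})$ of positive integers. Define
$$w_j=\frac1{mn_j+1}\prod_{i<j}\frac{mn_i}{mn_i+1},\qquad A(\nu)=1-\sum_{j<\ell}w_jr^j,\qquad B(\nu)=1-\sum_{j<\ell}w_j(1-p)^{n_j},$$
and
$$\rho_m(p)=\inf_\nu\frac{A(\nu)}{B(\nu)}.\tag{1}$$
We have $p/(2m)\le A\le1$ and $p\le B\le1$. The empty schedule has $A=B=1$, so $0<\rho_m\le1$.

A schedule describes an adversary. In stage $j$ it retires a $1/(mn_j+1)$ fraction of the remaining topics, and the optimum shows exactly those topics $n_j$ times. The algorithm does not know which topics will be retired. It spreads its effort, and multiplies the miss probability of a typical remaining topic by $r$. Topics that are never retired are credited to both sides. Thus $A$ is the value of the algorithm and $B$ is the value of the optimum.

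The dual object is a function of the miss probability of one topic.

**Definition 2.3.** An *$(m,\gamma)$-potential* is a convex nondecreasing function $H:[0,1]\to\mathbb R$ with $H(1)=\gamma$ such that, for all $q\in[0,1]$ and all integers $n\ge0$,
$$\varphi_n\le H(q)-\gamma q+mn\big(H(q)-H(rq)\big).\tag{2}$$

**Lemma 2.4.** *For $\gamma=1/\rho_m(p)$, the function $H(q)=\sup_\nu\big[B(\nu)+\gamma q(1-A(\nu))\big]$ is an $(m,\gamma)$-potential.*

This function depends only on $p$ and $m$, and we treat it as given. Section 5 provides a quadratic potential in closed form with a somewhat weaker guarantee.

## 3 Optimal ratios with unrestricted memory

### 3.1 A greedy algorithm on the potential

The algorithm keeps a *residual* $q_u$ for every topic, initially $1$. A *step* on item $i$ multiplies $q_u$ by $1-p_i/m$ for all $u\in V_i$. The *gain* of this step is
$$\Delta_i(q)=\sum_{u\in V_i}\Big(H(q_u)-H\big(q_u(1-p_i/m)\big)\Big).$$

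> **Algorithm 1.** Store all items. At each visit:
> 1. Set $c_i=0$ for each of the $N'$ items that have arrived.
> 2. Repeat $m\min\{k,N'\}$ times: among the items with $c_i<m$, choose one of largest gain, take a step on it, and increase $c_i$ by one.
> 3. Round $x=c/m$ to at most $k$ items by Lemma A.1, using fresh randomness, and show them.

The algorithm evaluates $O(mkN)$ gains per visit and needs no information about $T$.

**Theorem 3.1.** *With an $(m,\gamma)$-potential, Algorithm 1 is $1/\gamma$-competitive on $p$-bounded streams. It is deterministic when $m=1$.*

### 3.2 A matching lower bound

In our hard instances, each stage has far fewer visits and far larger items than the one before. The algorithm does learn which old items were the right ones, but by then they are too small to matter.

**Theorem 3.2.** *Fix $p\in(0,1]$, integers $k,m\ge1$, and $\varepsilon>0$. There are $N$ and $T$ such that, on $p$-bounded streams with $N$ items and $T$ visits:*

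1. *no deterministic algorithm is $(\rho_1(p)+\varepsilon)$-competitive;*
2. *no randomized algorithm is $(\rho_m(p)+1/m+\varepsilon)$-competitive.*

*Both statements hold for unrestricted memory and computation, and with $N$ and $T$ known.*

By Lemma 2.4 and the two theorems, the optimal randomized ratio lies in $[\rho_m,\rho_m+1/m]$ for every $m$. This gives our main result.

**Corollary 3.3.** *The limit $\rho(p)=\lim_m\rho_m(p)$ exists, and $\rho_m\le\rho\le\rho_m+1/m$. For every $k$, the optimal ratio for Problem 2.1 with unrestricted memory is $\rho_1(p)$ for deterministic algorithms and $\rho(p)$ for randomized algorithms.*

## 4 One visit with limited memory

Suppose now that there is a single visit, at the end of the stream. This is cardinality-constrained streaming maximization of $f$. The difficulty is no longer an unknown future but a forgotten past. The answer is nevertheless the same function $\rho(p)$.

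### 4.1 A memory-efficient algorithm

Fix $m\ge6$, put $\varepsilon=1/m$, and take the potential of Lemma 2.4. Let $v$ be the largest value of $p_i|V_i|$ seen so far.

> **Algorithm 2.** Keep one run for every power $\theta$ of $1+\varepsilon$ in $[\varepsilon v/k,\,(1+\varepsilon)\gamma v]$. New runs start empty. Each run has its own residuals $q$ and counts $c$, and we write $x=c/m$.
> 1. When item $i$ arrives, update $v$. Each run then takes steps on $i$, increasing $c_i$ each time, while $c_i<m$, $m\Delta_i(q)\ge\theta$ and $|x|<mk$.
> 2. At the visit, if all runs have $|x|\le k$, let $y$ be the vector of the smallest threshold. Otherwise take the largest $\theta$ whose vector $x$ has $|x|>k$, and let $x'$ be the vector of $(1+\varepsilon)\theta$. Let $y$ be the convex combination of $x$ and $x'$ with $|y|=k$.
> 3. Round $y$ deterministically by Lemma A.1.

**Theorem 4.1.** *On $p$-bounded streams with one visit, Algorithm 2 is deterministic and $(\rho(p)-4\varepsilon)$-competitive. It stores $O(k\varepsilon^{-3}\log(k/\varepsilon))$ item identifiers with their probabilities and counts.*

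### 4.2 A matching space lower bound

Shared storage lets an algorithm identify the optimal topic sets at the end of the stream. We therefore present many copies of each set and make few of them clickable, so that knowing the right sets is not enough.

**Theorem 4.2.** *For all $p\in(0,1]$ and $\varepsilon>0$ there is $c>0$ such that the following holds for $k\ge1/c$ and $N\ge k/c$. Every randomized algorithm that is $(\rho(p)+\varepsilon)$-competitive on $p$-bounded streams with $N$ items and one visit uses at least $cN/k$ bits of memory. The hard streams have $O_{p,\varepsilon}(k\log N)$ topics.*

## 5 Evaluating the ratios

Any schedule bounds $\rho_m$ from above, and any potential bounds the optimal ratio from below. Simple choices give the following.

**Proposition 5.1.** *For every $p\in(0,1]$:*

*(a) $\rho_1(p)\ge\dfrac{3}{6-(1-p)^2}$ and $\rho(p)\ge\dfrac3{5+p}$;*

*(b) $\rho_1(p)\le\rho(p)\le\dfrac1{1+p}$, and $\rho(p)<0.689$;*

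*(c) $\rho_1(1/2)\le38/67<4/7\le\rho(1/2)$.*

The guarantees in (a) come from Algorithm 1 with $m=1$ and $m\to\infty$, respectively, and the potential
$$H(q)=\gamma q+(1-q)(1-\beta q),\qquad \gamma=2-\beta r,\tag{3}$$
where $\beta=(1-p)/3$.

For the two probability ranges used in [14], rough numerical evaluation gives $\rho_1(0.5)\approx0.56$, $\rho(0.5)\approx0.60$, $\rho_1(0.2)\approx0.61$ and $\rho(0.2)\approx0.65$. These four estimates are not certified, and no proof uses them.

## 6 Conclusion

For on-demand coverage with unrestricted memory, $1/2$ is the right answer only when clicks can be certain. For every smaller bound $p$ the optimal ratios are larger, and formula (1) determines them. The randomized ratio also governs small-memory algorithms with one visit.

We have not determined the optimal ratio for small memory and many visits, which is the setting of Storm and Storm++. There our results give only the ceilings $\rho_1(p)$ and $\rho(p)$.

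## References

1. A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
2. A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, A. Krause. Streaming submodular maximization: massive data summarization on the fly. *KDD*, 2014.
3. S. Barman, O. Fawzi, P. Fermé. Tight approximation guarantees for concave coverage problems. arXiv:2010.00970.
4. T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.
5. N. Devanur, K. Jain. Online matching with concave returns. *STOC*, 2012.
6. R. Eghbali, M. Fazel. Worst case competitive analysis of online algorithms for conic optimization. arXiv:1611.00507.
7. M. Feldman, A. Norouzi-Fard, O. Svensson, R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. arXiv:2003.13459.
8. Y. Filmus, J. Ward. The power of local search: maximum coverage over a matroid. *STACS*, 2012.
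9. M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, 1978.
10. R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
11. M. Kapralov, I. Post, J. Vondrák. Online submodular welfare maximization: greedy is optimal. arXiv:1204.1025.
12. R. Konda, R. Chandan, D. Grimsman, J. Marden. Optimal design of best response dynamics in resource allocation games. arXiv:2204.10364.
13. A. Mehta, D. Panigrahi. Online matching with stochastic rewards. *FOCS*, 2012.
14. H. Wang, S. Tu, L. Oettershagen, A. Gionis. Streaming stochastic submodular maximization with on-demand user requests. *NeurIPS*, 2025. arXiv:2601.10901.

# Appendix

## A Preliminaries

**Lemma A.1 (pipage rounding [1]).** *Let $x\in[0,1]^N$ with $|x|\le k$. One can draw a set $S$ of at most $k$ items from the support of $x$ such that, for every topic $u$,*
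$$\mathbb E\prod_{i\in S:\,u\in V_i}(1-p_i)\le\prod_{i:\,u\in V_i}(1-p_ix_i).$$
*One can also find such a set deterministically if the inequality is required only after summing over $u$. If $x$ is integral, then $S$ is its support.*

*Proof.* While two coordinates $i,j$ are fractional, move along $e_i-e_j$ to one of the two boundary points of the cube, chosen so that the expected move is zero. Each product on the right is concave along this line, so its expectation does not increase. For the deterministic version, choose the endpoint with the smaller sum of products. Finally, round up the one fractional coordinate that may remain. The resulting set has $\lceil|x|\rceil\le k$ items. ∎

**Lemma A.2.** *Let $H$ be an $(m,\gamma)$-potential and let the stream be $p$-bounded.*

*(a) The gain $\Delta_i(q)$ is nonnegative and nondecreasing in each $q_u$.*

*(b) For every multiset $O$ of presentations and every $q\in[0,1]^d$,*
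$$f(O)\le m\sum_{o\in O}\Delta_o(q)+\sum_u\big(H(q_u)-\gamma q_u\big).$$

*Proof.* (a) Nonnegativity holds because $H$ is nondecreasing. Let $q<q'$ be scalars and let $s\in[0,1]$. The interval $[q,q']$ is at least as long as $[sq,sq']$, and both of its endpoints are at least as large. Since $H$ is convex and nondecreasing, $H(q')-H(q)\ge H(sq')-H(sq)$. So $H(q)-H(sq)$ is nondecreasing in $q$.

(b) Fix a topic $u$, and let $a_1,\dots,a_h\in[0,p]$ be the probabilities of the presentations in $O$ that contain it. The expression
$$1-\prod_j(1-a_j)-m\sum_j\Big(H(q_u)-H\big(q_u(1-a_j/m)\big)\Big)$$
is convex in each $a_j$ separately. Its maximum over $[0,p]^h$ is therefore attained at a vertex. At a vertex with $n$ coordinates equal to $p$, its value is $\varphi_n-mn(H(q_u)-H(rq_u))$. By (2), this is at most $H(q_u)-\gamma q_u$. Sum over $u$. ∎

## B Omitted proofs of Section 2

**Proof of Proposition 2.2.** The guarantee of $1/2$ is proved in [14]. For the hard instance, put $r=1-p$. Fix integers $\ell\ge1$ and $K\ge1/r$, and a set $R$ of topics whose size is a large multiple of $K^\ell$. All items below have probability $p$.

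In stage $j=0,\dots,\ell-1$, let $K_j=K^{\ell-j}$ and $s_j=|R|/K_j$. The stage offers $K_j$ blocks of size $s_j$ that partition $R$. It also offers $K_j$ *fresh* items, each consisting of $\lceil r^js_j\rceil-1$ new topics. Then $K_j$ visits occur. At the end of the stream, the item $R$ arrives and $\ell$ visits occur.

We claim by induction that in stage $j$ LMGreedy shows each block of that stage once. An unshown block of stage $j$ has marginal value $pr^js_j$. A block already shown in this stage has less, and so does an older block. A fresh item of stage $i\le j$ has marginal value below $pr^is_i$, which is at most $pr^js_j$ because $K\ge1/r$. This proves the claim.

LMGreedy therefore shows at most $\ell$ fresh items, each of size below $|R|/K$. Its value is at most $|R|(1+\ell/K)$. Showing every fresh item once and then $R$ at the last $\ell$ visits gives at least $2|R|(1-r^\ell)-\sum_jK_j$. Let $|R|$, then $K$, then $\ell$ tend to infinity. ∎

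**Proof of Lemma 2.4.** The function $H$ is a supremum of nondecreasing affine functions, so it is convex and nondecreasing. The choice of $\gamma$ and the bound $B\le1$ give $\sup_\nu(B-\gamma A)=0$. Hence $H(1)=\gamma$, and
$$H(q)-\gamma q=\sup_\nu(B-\gamma qA)\ge0,$$
which is (2) for $n=0$.

Let $n\ge1$ and $\eta=1/(mn+1)$. Prepending $n$ to a schedule $\nu$ gives
$$B(n,\nu)=\eta\varphi_n+(1-\eta)B(\nu),\qquad 1-A(n,\nu)=\eta+(1-\eta)\,r\,(1-A(\nu)).$$
Taking the supremum over $\nu$ yields $H(q)\ge\eta(\varphi_n+\gamma q)+(1-\eta)H(rq)$. Multiplying by $mn+1$ gives (2). ∎

## C Omitted proofs of Section 3

**Proof of Theorem 3.1.** Let $q^*$ be the final residual vector. It does not depend on the rounding. The gains of all steps telescope to $\sum_u(\gamma-H(q_u^*))$.

Fix a visit, and let $O_t$ be the set that the optimum shows there. Give each $o\in O_t$ exactly $m$ tokens. Match the $c_o$ steps taken on $o$ at this visit to $c_o$ of its tokens. The visit has at least $m|O_t|$ steps, so the remaining tokens can be matched to distinct remaining steps.

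A token of the second kind belongs to an item that ends the visit with $c_o<m$, and that was therefore eligible at every step. So in both cases the matched step gains at least the current value of $\Delta_o$. By Lemma A.2(a), this is at least $\Delta_o(q^*)$.

Summing over visits and applying Lemma A.2(b),
$$\mathrm{OPT}\le\sum_u\big(\gamma-H(q_u^*)\big)+\sum_u\big(H(q_u^*)-\gamma q_u^*\big)=\gamma\sum_u(1-q_u^*).$$

Bernoulli's inequality gives $1-p_ic_i/m\le(1-p_i/m)^{c_i}$. The roundings at different visits are independent, so by Lemma A.1 topic $u$ is missed with probability at most $q_u^*$. The expected value is thus at least $\mathrm{OPT}/\gamma$. For $m=1$, every vector $x$ is integral and no randomness is used. ∎

**Proof of Theorem 3.2.** For part 1, take $m=1$. Fix a schedule $\nu=(n_0,\dots,n_{\ell-1})$ with $\ell\ge1$, and a small $\delta>0$. The empty schedule gives only the trivial bound $1$. All values below are divided by the number of topics.

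*The instance.* Choose $n_\ell$ with $\varphi_{n_\ell}\ge1-\delta$, and put $K_\ell=k$. For $j=\ell-1,\dots,0$, choose a multiple $K_j$ of $k$ so large that
$$\sum_{i>j}n_iK_i\le\delta K_j/\ell.\tag{4}$$
Let $L_j=(mn_j+1)K_j$. The topics are the vectors $u\in\prod_{j<\ell}[L_j]$.

After stage $j<\ell$, the adversary chooses a set $D_j\subseteq[L_j]$ of size $K_j$. A topic *retires at stage $j$* if $j$ is the first index with $u_j\in D_j$. These topics form a $w_j$ fraction of all topics.

Stage $j<\ell$ offers the items
$$V_{j,b}=\{u:\ u_j=b,\ u\text{ has not retired before stage }j\},\qquad b\in[L_j],$$
each with probability $p$. Then $n_jK_j/k$ visits occur. Stage $\ell$ offers one item of probability $p$, consisting of the topics that never retire, and then $n_\ell$ visits occur. Neither $N$ nor $T$ depends on the sets $D_j$.

*The optimum.* In stage $j<\ell$, split the items $V_{j,b}$ with $b\in D_j$ into batches of $k$, and show each batch at $n_j$ visits. In stage $\ell$, show the last item at every visit. This gives $\mathrm{OPT}\ge B(\nu)-\delta$.

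*The algorithm.* Call a presentation *late* if it shows an item of stage $j$ during a later stage. An item of stage $j<\ell$ has value at most $1/K_j$. By (4), all late presentations together contribute at most $\delta$, and we discard them.

Let $s_j(b)$ be the number of times $V_{j,b}$ is shown during stage $j$, so that $\sum_bs_j(b)\le n_jK_j$. Write $s_j(D_j)=\sum_{b\in D_j}s_j(b)$.

A topic $u$ that retires at stage $j$ lies in $V_{i,u_i}$ for each $i\le j$, and in no other item. These topics form a product set. Their average miss probability is therefore
$$\prod_{i<j}\Big(\frac1{mn_iK_i}\sum_{b\notin D_i}(1-p)^{s_i(b)}\Big)\cdot\frac1{K_j}\sum_{b\in D_j}(1-p)^{s_j(b)}.$$
Since $(1-p)^s\ge1-ps$, each factor with $i<j$ is at least $r$, and the last factor is at least $1-p\,s_j(D_j)/K_j$. The product is thus at least $r^j-p\,s_j(D_j)/K_j$. Crediting the algorithm with all topics that never retire, its value is at most
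$$A(\nu)+\delta+p\sum_{j<\ell}w_j\frac{s_j(D_j)}{K_j}.\tag{5}$$

*Deterministic algorithms.* Here $m=1$, so at least $L_j-n_jK_j=K_j$ items of stage $j$ are not shown during that stage. The adversary simulates the algorithm and chooses $D_j$ among them. The sum in (5) vanishes, and the ratio is at most $(A+\delta)/(B-\delta)$.

*Randomized algorithms.* Choose the sets $D_j$ uniformly and independently in advance. The stream up to the end of stage $j$ does not depend on $D_j$, so
$$\mathbb E\,\frac{s_j(D_j)}{K_j}\le\frac{n_jK_j}{L_j}\le\frac1m.$$
For some choice of the sets, the expected ratio is therefore at most $(A+\delta+p/m)/(B-\delta)$. Since $B\ge p$, this tends to at most $A/B+1/m$ as $\delta\to0$.

In both cases, choosing $\nu$ close to the infimum in (1) and $\delta$ small completes the proof. ∎

## D Omitted proofs of Section 4

**Proof of Theorem 4.1.** We may assume that $v>0$ at the end of the stream.

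*The runs.* We have $H(1)=\gamma$, and $H(q)\ge\gamma q$ by (2) with $n=0$. By convexity, all slopes of $H$ are at most $\gamma$, so $m\Delta_i(q)\le\gamma p_i|V_i|$.

A threshold above $\gamma v$ would therefore take no step. Hence every final run behaves as if it had existed from the start, and the run with the largest threshold is empty. In particular, the vector $x'$ in the algorithm exists.

The guarantee of LMGreedy and Corollary 3.3 give $\rho_m\ge1/2-1/m\ge1/3$, so $\gamma\le3$. There are $O(m\log(km))$ runs, and each takes at most $m^2k$ steps. Residuals can be recomputed from the stored items and the shared topic sets. This proves the memory bound.

*One run.* Define the concave function
$$F(x)=\sum_u\Big(1-\exp\Big(-\sum_{i:\,u\in V_i}p_ix_i\Big)\Big).$$
By Lemma A.1, any $x\in[0,1]^N$ with $|x|\le k$ rounds to a set of value at least $F(x)$. In particular, $F(x)\le\mathrm{OPT}$ for such $x$.

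Consider a run with threshold $\theta$, final vector $x$ and final residuals $q$. Since $1-p_i/m\ge e^{-p_i/(m-1)}$, concavity gives
$$\sum_u(1-q_u)\le F\big(x/(1-\varepsilon)\big)\le F(x)/(1-\varepsilon).$$
Put $\gamma'=\gamma/(1-\varepsilon)$. The total gain $\Psi=\sum_u(\gamma-H(q_u))$ is at least $\theta|x|$ and at most $\gamma\sum_u(1-q_u)$. Hence
$$\gamma'F(x)\ge\theta|x|.\tag{6}$$

Call the run *full* if $|x|=mk$. Suppose it is not full. Let $O$ be an optimal set, and let $O_1$ consist of its items with $c_o=m$. Each of the $m$ steps on an item $o\in O_1$ gained at least $\Delta_o(q)$, and every other step gained at least $\theta/m$. So
$$\Psi\ge m\sum_{o\in O_1}\Delta_o(q)+\theta(|x|-|O_1|).$$
Each $o\in O\setminus O_1$ failed the threshold test, so $m\Delta_o(q)<\theta$. It follows that $m\sum_{o\in O}\Delta_o(q)\le\Psi-\theta(|x|-k)$. Lemma A.2(b) now gives
$$\gamma'F(x)\ge\mathrm{OPT}+\theta(|x|-k).\tag{7}$$

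*The output.* Suppose first that all runs have $|x|\le k$. The smallest threshold satisfies $\theta k\le2\varepsilon v\le2\varepsilon\,\mathrm{OPT}$, so (7) gives $\gamma'F(y)\ge(1-2\varepsilon)\mathrm{OPT}$.

Otherwise $y=\lambda x+(1-\lambda)x'$, where $\lambda(|x|-k)=(1-\lambda)(k-|x'|)$. The run of $x'$ is not full, so (7) applies to it with threshold $(1+\varepsilon)\theta$. If the run of $x$ is not full, we apply (7) to it as well. If it is full, we apply (6) and note that $\lambda\le k/|x|=\varepsilon$. In both cases, concavity gives
$$\gamma'F(y)\ge(1-\varepsilon)\mathrm{OPT}+\lambda\theta(|x|-k)-(1-\lambda)(1+\varepsilon)\theta(k-|x'|)\ge(1-\varepsilon)\mathrm{OPT}-\varepsilon\theta k.$$
By (6) and concavity, $\theta k\le\gamma'F(kx/|x|)\le\gamma'\,\mathrm{OPT}$.

In every case, $F(y)\ge(\rho_m-3\varepsilon)\mathrm{OPT}\ge(\rho-4\varepsilon)\mathrm{OPT}$. ∎

**Proof of Theorem 4.2.** Choose $m$ and a nonempty schedule $\nu$ with $A/B+1/m<\rho(p)+\varepsilon/2$. Let $\delta>0$ be small, and choose $n_\ell$ with $\varphi_{n_\ell}\ge1-\delta$. Values are again divided by the number of topics.

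*Parameters.* For $i<\ell$, put
$$W_i=\sum_{j=i}^{\ell-1}w_je^{-p(j+1)/m},\qquad W=\sum_{i<\ell}W_i,\qquad\bar n=\sum_{i\le\ell}n_i.$$
For $k\ge2\bar n$, let
$$\kappa=\frac{k-\bar n}{W},\qquad K_i=\lceil\kappa W_i/n_i\rceil,\qquad L_i=(mn_i+1)K_i.$$
Then $n_iK_i\ge\kappa W_i$ and $\sum_{i<\ell}n_iK_i+n_\ell\le k$. We take $k$ large enough that $\bar n/\kappa\le\delta$. Put
$$C=\frac{2W}{\min_iW_i},\qquad R=\lceil C\ell/\delta\rceil,\qquad M=\lfloor N/(Rk)\rfloor,$$
and assume $N\ge Rk$.

*The instance.* A topic is a vector $(u_{j,a})_{j<\ell,\,a\in[M]}$ with $u_{j,a}\in[L_j]$. Draw indices $a_0,\dots,a_{\ell-1}\in[M]$ uniformly and independently. A topic retires at stage $j$ if $j$ is the first index with $u_{j,a_j}\le K_j$. These topics again form a $w_j$ fraction.

Stage $j<\ell$ has $M$ *groups*. Group $a$ consists of the sets
$$V_{j,a,b}=\{u:\ u_{j,a}=b,\ u\text{ has not retired before stage }j\},\qquad b\in[K_j].$$
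Each set arrives in $n_j$ bundles of $R$ identical items. In each bundle, one uniformly random item has probability $p$ and the others have probability zero. These choices are independent.

Stage $\ell$ offers $n_\ell$ copies of the set of topics that never retire, each with probability $p$. There are at most $MRk\le N$ items so far. We pad to $N$ with items of probability zero, and then the visit occurs.

Call an item *secret* if it has probability $p$ and lies in group $a_j$ of some stage $j<\ell$. The secret items and the last $n_\ell$ copies form a feasible set, so $\mathrm{OPT}\ge B-\delta$.

*Sets without secret items.* Consider any set of at most $k$ non-secret items. Let $s_{i,a}$ count its items in group $a\ne a_i$ of stage $i$, and put $z_i=\sum_as_{i,a}/(n_iK_i)$.

Take a uniformly random topic that retires at stage $j$. Its coordinates $u_{i,a}$ with $a\ne a_i$ are independent and uniform, and no item of a stage after $j$ contains it. The groups $(i,a)$ with $i\le j$ and $a\ne a_i$ therefore cover it independently. Each does so with some probability $t\le\min\{ps_{i,a},K_i\}/L_i$. Since $(1-t)L_i\ge mn_iK_i$,
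$$1-t\ge e^{-t/(1-t)}\ge\exp\Big(-\frac{p\,s_{i,a}}{mn_iK_i}\Big).$$
The expected fraction of missed topics is thus at least
$$\sum_{j<\ell}w_j\exp\Big(-\frac pm\sum_{i\le j}z_i\Big)\ \ge\ \sum_{j<\ell}w_je^{-p(j+1)/m}-\frac pm\sum_{i<\ell}W_i(z_i-1).$$
Here we bounded a convex function by its tangent at $z=(1,\dots,1)$.

The first sum on the right is at least $r(1-A)\ge1-A-p/m$. Also $\sum_iW_iz_i\le k/\kappa=W+\bar n/\kappa\le W+\delta$. So the set has value at most $A+p/m+\delta$.

*Secret items are forgotten.* Suppose the algorithm uses $S$ bits. Fix a stage $j<\ell$. Condition on the algorithm's random bits, on the indices $a_i$ with $i\ne j$, and on the clickable positions in all other stages.

Let $Z_a$ list the clickable positions in group $a$ of stage $j$, and let $\Pi$ be the memory at the end of that stage. The stream so far does not depend on $a_j$. Hence $\Pi$ is a function of the independent variables $Z_1,\dots,Z_M$. The output is a function of $(\Pi,a_j)$, even with free access to all topic sets.

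Since $Z_{a_j}$ is independent of $a_j$, standard properties of mutual information [4] give
$$I(Z_{a_j};\Pi,a_j)=\frac1M\sum_aI(Z_a;\Pi)\le\frac1M I(Z_1,\dots,Z_M;\Pi)\le\frac SM.$$
By Pinsker's inequality, the joint law of $Z_{a_j}$ and $(\Pi,a_j)$ is within total variation distance $\sqrt{S/M}$ of the product of its marginals. Under that product law, each output item of group $a_j$ is clickable with probability $1/R$. So the expected number of secret output items from stage $j$ is at most $k(1/R+\sqrt{S/M})$.

Each such item has value at most $1/L_j\le1/(\kappa W_j)\le C/k$. If $S\le M(\delta/(C\ell))^2$, all secret items together therefore add at most $2\delta$ in expectation.

*Conclusion.* For some instance, the expected ratio is at most $(A+p/m+3\delta)/(B-\delta)$. Since $B\ge p$, this is below $\rho(p)+\varepsilon$ for small $\delta$. As $M\ge N/(2Rk)$, a $(\rho(p)+\varepsilon)$-competitive algorithm needs $S\ge cN/k$, where $c$ depends only on $p$ and $\varepsilon$.

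Finally, we reduce the number of topics. The value of a solution is an average over topics of numbers in $[0,1]$. It is determined by the indices $a_j$ and by the positions of its at most $k$ clickable items, so there are at most $M^\ell(N+1)^k$ such averages. By Hoeffding's inequality and a union bound, some fixed sample of $O((k+\ell)\delta^{-2}\log N)$ topics preserves all of them within $\delta$. Restricting the instance to this sample changes the numerator and the denominator by at most $\delta$ each. It does not affect the information argument. ∎

## E Omitted proofs of Section 5

**Proof of Proposition 5.1.** For $0\le\beta\le1/3$, the function (3) equals $1+(1-\beta(1+r))q+\beta q^2$. It is convex and nondecreasing, and $H(1)=\gamma$. Moreover,
$$m\big(H(q)-H(rq)\big)=pq\big(1-\beta(1+r)(1-q)\big)\ge pg,\qquad\text{where } g=q\big(1-2\beta(1-q)\big).$$
So $H$ is an $(m,2-\beta r)$-potential whenever
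$$\varphi_n-npg\le(1-q)(1-\beta q)\qquad\text{for all }n\ge0,\ q\in[0,1].\tag{8}$$
In that case, Theorem 3.1 and Corollary 3.3 give $\rho_1\ge1/(2-\beta(1-p))$ and $\rho\ge1/(2-\beta)$.

*(a)* We verify (8) for $\beta=(1-p)/3$. It is immediate if $p=1$ or $q=0$, so assume neither. We first show that
$$\varphi_n-npg\le1-g-(1-p)\,g\ln(1/g).\tag{9}$$
For $n=0$, this follows from $g\ln(1/g)\le1-g$. For $n\ge1$, put $z=(n-1)p/(1-p)$. Then $(1-p)^{n-1}\ge e^{-z}$ and $np=p+(1-p)z$, so
$$\varphi_n-npg\le1-pg-(1-p)(e^{-z}+zg).$$
Now (9) follows from $e^{-z}+zg\ge g+g\ln(1/g)$.

We have $1-g=(1-q)(1+2\beta q)$ and $1-p=3\beta$. So (9) implies (8) once we show $g\ln(1/g)\ge q(1-q)$.

Write $g=qs$, where $s\in[(1+2q)/3,\,1]$. We need $s\ln(1/(qs))\ge1-q$. The left side is concave in $s$, so it suffices to check the two endpoints. At $s=1$ the inequality is standard. At the other endpoint it says that
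$$\psi(q)=\ln\frac3{q(1+2q)}-\frac{3(1-q)}{1+2q}\ge0.$$
This holds because $\psi(1)=0$ and
$$\psi'(q)=\frac{-1+3q-8q^2}{q(1+2q)^2}<0.$$

*(b)* The inequality $\rho_1\le\rho$ is part of Corollary 3.3. For the schedule $(1,\dots,1)$ of growing length, $A\to p/(1+p)$ and $B\to p$. Hence $\rho_m\le1/(1+p)$ for every $m$.

For the absolute bound, take the schedule that repeats the value $n$ exactly $\lfloor mnp\rfloor$ times, for $n=1,\dots,J$ in order. Associate with an entry $n$ a time interval of length $1/(mn)$. As $m\to\infty$, the sums defining $A$ and $B$ become Riemann sums, and
$$1-A\to\int_0^{Jp}e^{-t-Y(t)}\,dt,\qquad1-B\to\int_0^{Jp}e^{-t}(1-p)^{\lceil t/p\rceil}\,dt\le\frac12,$$
where $Y(t)=\int_0^tp\lceil s/p\rceil\,ds\le t^2/2+pt$.

By Corollary 3.3, $\rho$ is nonincreasing in $p$. Letting $J\to\infty$ and then $p\to0$ therefore gives, for every $p$,
$$\rho(p)\le2\Big(1-\int_0^\infty e^{-t-t^2/2}\,dt\Big)=0.6886\ldots$$

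*(c)* For $p=1/2$ and $m=1$, the schedule $(1,2,3)$ has weights $(1/2,\,1/6,\,1/12)$. It gives $A=19/48$ and $B=67/96$, so $\rho_1(1/2)\le38/67$.

For $p=1/2$ and $\beta=1/4$, inequality (8) reads
$$(n+1)q^2+(n-5)q+2^{2-n}\ge0.$$
For $n=0$ the left side is $(1-q)(4-q)$, and for $n=1$ it is $2(1-q)^2$. For $n=2,3,4$ its discriminant is negative. For $n\ge5$ all its coefficients are nonnegative. Hence $\rho(1/2)\ge1/(2-1/4)=4/7$. ∎
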